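# Secure Databases: A Sharp Size Threshold for Overlap Control of Large Sum Queries

Claude

*Autonomous unpublished manuscript*

A database answers queries for the sum of exactly $k$ entries, and no two queries may share more than $r$ entries. We show that a user who knows no entry cannot solve for one unless there are at least $1+\lceil k(k-1)/r\rceil$ entries. When $r$ is small compared with $k$, this is about twice the bound of Dobkin, Jones, and Lipton. We then construct an attack on a database of exactly this size for every sufficiently large $k$ and every $r\le k-k^{1-\delta}$, where $\delta>0$ is an absolute constant. The lower bound extends to users who know some entries. The extension is exact in a similar range if $r$ is large and at most $r^{1-\varepsilon}$ entries are known.

Key Words and Phrases: statistical database, compromise, query overlap, Fisher's inequality, block design

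## 1. INTRODUCTION

A statistical database should release totals while keeping individual entries secret. One safeguard is to require that each total involve $k$ entries and that two totals have at most $r$ entries in common. Dobkin, Jones, and Lipton [5] showed that this rule protects a database in two ways. It forces an attacker to ask many queries, and if the database is small enough it defeats him however many he asks. This paper determines how small is small enough.

*Example.* A firm has five offices and eleven employees: a director, and one courier for each pair of offices. A user may ask for the total salary of five employees, and two queries may share at most two employees. Table I lists seven permitted queries.

**Table I**

| Query | Employees | Total (thousands) |
|---|---|---|
| $Q_1$ | Director, 12, 13, 14, 15 | 226 |
| $Q_2$ | Director, 12, 23, 24, 25 | 233 |
| $Q_3$ | Director, 13, 23, 34, 35 | 242 |
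| $Q_4$ | Director, 14, 24, 34, 45 | 229 |
| $Q_5$ | Director, 15, 25, 35, 45 | 220 |
| $Q_6$ | 12, 23, 34, 45, 15 | 193 |
| $Q_7$ | 13, 35, 25, 24, 14 | 207 |

The director's salary is $(Q_1+\dots+Q_5-2Q_6-2Q_7)/5=70$. Could a firm of ten employees be attacked under the same rules? The bound in [5] protects only firms of at most eight. We will see that ten are also safe.

In general, the Corollary to Theorem 1 of [5] says that compromise requires about $k^2/2r$ entries when no entry is known and $r=o(k)$. For $r=1$, Theorem 2 of [5] gives an attack on $k^2-k+1$ entries. Its attacks for $r\ge2$ assume that some entries are known in advance.

Reiss [8] raised the lower bound on the number $t$ of queries to $(2k-1)/r$ when no entry is known. Johnson's inequality [6] says that $t$ queries cover at least $tk^2/(k+(t-1)r)$ entries. Together these show that about $2k^2/3r$ entries are needed.

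A user who wants *all* $n$ entries needs $t\ge n$, and Johnson's inequality then gives the Fisher-type bound
$$n\ge 1+k(k-1)/r .$$
A symmetric block design attains this bound, since its incidence matrix is invertible. Such designs are scarce. For each fixed $r\ge2$, only finitely many are known.

We prove that the same bound holds for a user who wants just *one* entry. We also prove that, for this user, the bound can be attained with no arithmetic condition on $k$ and $r$, provided $k$ is large and $r\le k-k^{1-\delta}$. To our knowledge both statements are new.

## 2. BASIC CONCEPTS

We use the model of [5, Section 3]. The database is $x_1,\dots,x_n$, and the user knows $x_1,\dots,x_l$. A query is a $k$-element set of positions, and its answer is the sum of the entries in them. Distinct queries meet in at most $r$ positions. Throughout,
$$1\le r<k,\qquad 0\le l\le k-2,\qquad k'=k-l-1 .$$
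Sets are identified with their 0–1 column vectors. We write $\mathbf 1$ and $J$ for the vector and the matrix of ones, and $f(A)=\sum_{i\in A}f_i$.

*Definition.* A family of queries *compromises* the database if some linear combination of the queries is nonzero in exactly one position greater than $l$.

This is the criterion used in the proof of Theorem 1 of [5]. If it fails, then for each unknown entry there is an integer change of the database that alters that entry but alters no answer and no known entry. The criterion is therefore exact for real entries. For natural-number entries, it is necessary for any attack, adaptive or not, that is to succeed on every database.

*Definition.* $N(k,r,l)$ is the least $n$ for which some permitted family of queries compromises the database.

To describe an attack, we list for each entry the queries that contain it.

*Definition.* Let $U$ and $V$ be disjoint nonempty sets of *indices*, carrying positive weights $\alpha$ and $\beta$ respectively. A *record* is a pair $(S,T)$ with $S\subseteq U$, $T\subseteq V$, and $\alpha(S)=\beta(T)$. A *layout* is a list of records, with repetitions allowed, such that:

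1. Each index of $U$ lies in exactly $k'$ records, and each index of $V$ in exactly $k$.
2. Two indices of $U$ lie together in at most $r-l-1$ records.
3. Any other two indices lie together in at most $r$ records.

A layout with $m$ records shows that $N(k,r,l)\le l+1+m$. To see this, create one entry for each record, in addition to $x_1,\dots,x_{l+1}$. Let $Q_i$ consist of the entries whose records contain $i$, together with $x_1,\dots,x_{l+1}$ when $i\in U$. These queries are permitted, and their answers satisfy
$$\sum_{i\in U}\alpha_iQ_i-\sum_{j\in V}\beta_jQ_j=\alpha(U)\,(x_1+\dots+x_{l+1}).$$

## 3. BOUNDS ON THE SIZE OF THE DATABASE

Two simple attacks suggest the value of $N$.

*Example.* $N(k,k-1,0)\le k+1$, since the user may query all $k$-element subsets of $k+1$ positions.

*Example.* $N(k,2,0)\le1+\binom k2$ for odd $k\ge3$. As in Table I, take one entry for each edge of the complete graph $K_k$, and one target entry. Query each star together with the target. Then query the cycles of a Hamilton decomposition. For $k=7$ this uses 22 entries, although no symmetric $(22,7,2)$ design exists.

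Our lower bound shows that both examples are optimal. Like Johnson's inequality, it is a second moment estimate. It compares only queries whose coefficients have opposite signs.

**THEOREM 1.** *For all $1\le r<k$ and $0\le l\le k-2$,*
$$N(k,r,l)\ \ge\ l+1+\frac{k(k-l-1)}r .$$
*The inequality is strict if $l\ge r$.*

PROOF. Let $\sum\gamma_iQ_i$ be a compromising combination of distinct queries. It vanishes outside a set $A$ of $l+1<k$ positions, so coefficients of both signs occur. In particular $n>k$, and hence $n':=n-l-1>k'$.

Let $f$ be the average of the queries with $\gamma_i>0$, and $g$ the average of those with $\gamma_i<0$, both weighted by $|\gamma_i|$. Then $f,g\in[0,1]^n$, each has coordinate sum $k$, and $f\cdot g\le r$. Outside $A$, the vector $f$ is a positive multiple of $g$. The Cauchy–Schwarz inequality therefore gives
$$r\ \ge\ \sum_{v\in A}f_vg_v+\frac{(k-f(A))(k-g(A))}{n'}. \tag{1}$$

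Form random sets $X,Y\subseteq A$ by putting $v$ in $X$ with probability $f_v$ and in $Y$ with probability $g_v$, all independently. The right side of (1) is the expectation of
$$\Phi=|X\cap Y|+\frac{(k-|X|)(k-|Y|)}{n'}.$$
With $c=|X\cap Y|$ we have
$$(k-|X|)(k-|Y|)=(k-|X\cup Y|)(k-c)+|X\setminus Y|\,|Y\setminus X|\ \ge\ k'(k-c).$$
Thus $\Phi\ge kk'/n'+c(1-k'/n')\ge kk'/n'$. This proves $n'\ge kk'/r$.

Suppose equality holds. Then $(X,Y)$ is always $(A,\emptyset)$ or $(\emptyset,A)$. By independence only one of these outcomes occurs, say the first, and so every positive query contains $A$. Equality in the Cauchy–Schwarz inequality gives $f_v=k'/n'\in(0,1)$ outside $A$. There are therefore at least two positive queries, which forces $l+1\le r$. □

**COROLLARY.** *$N(k,1,0)=k^2-k+1$ for $k\ge2$, and $N(k,1,1)=(k-1)^2+2$ for $k\ge3$.*

PROOF. Theorem 1 gives the lower bounds. The attacks are those of [5, Theorem 2(a), (b)]. □

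Our main result supplies matching attacks for larger overlaps.

**THEOREM 2.**

(a) *There are constants $\delta>0$ and $k_0$ such that, for $k\ge k_0$ and $1\le r\le k-k^{1-\delta}$,*
$$N(k,r,0)=1+\left\lceil \frac{k(k-1)}r\right\rceil .$$

(b) *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $r_0$ such that, for $r_0\le r\le k-k^{1-\delta}$ and $0\le l\le r^{1-\varepsilon}$,*
$$N(k,r,l)=l+1+\left\lceil \frac{k(k-l-1)}r\right\rceil .$$

(c) *As $k\to\infty$, we have $N(k,r,0)=(1+o(1))k^2/r$ uniformly for $1\le r<k$.*

*In* (a) *and* (b), *fewer than $2k$ queries suffice.*

From now on put
$$m=\lceil kk'/r\rceil,\qquad e=rm-kk',$$
so that $0\le e<r$. The theorem rests on two constructions, given in Sections 4 and 5.

**PROPOSITION 1.** *Let $r\ge2$ be fixed and let $l=0$. For all sufficiently large $k$ there is a layout with $m$ records and $2k-1$ indices.*

**PROPOSITION 2.** *There is an absolute constant $C$ with the following property. If some real $L\ge C$ satisfies*
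$$L^C\le r\le 2^L,\qquad l+1\le r/L^{18},\qquad r\le(1-1/L)k',$$
*then there is a layout with $m$ records and at most $k$ indices.*

PROOF OF THEOREM 2. The lower bounds come from Theorem 1.

For (b), put $\gamma=\min(1/C,\varepsilon/19)$, $L=r^\gamma$, and $\delta=\gamma/2$. For large $r$ we have $L\ge C$, and the first two conditions of Proposition 2 hold. Also $k-r\ge r^{1-\delta}=r/\sqrt L$. Hence $k'\ge r(1+L^{-1/2}-L^{-18})$, which gives the third condition.

For (a), use (b) with $\varepsilon=1/2$ when $r\ge r_0$. The finitely many smaller values of $r$ are covered by Proposition 1 and by the attack of [5, Theorem 2(a)], which uses $2k-1$ queries.

For (c), only $r>k-k^{1-\delta}$ remains to be considered. Since $N$ is nonincreasing in $r$, part (a) gives $k<N(k,r,0)\le(1+o(1))k$ in that range. □

## 4. CONSTRUCTIONS FOR A PARTICULAR RANGE: FIXED OVERLAP

For fixed $r$ we use Keevash's partite decomposition theorem for multigraphs [7, Theorem 7.8], in the following special case.

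*Fix $r\ge2$ and $D$, and let $k$ be sufficiently large. Let $G$ be a loopless multigraph on $U\cup V$, with $|U|=k$, $|V|=k-1$, and all multiplicities at most $r$. Suppose that:*

1. *Apart from at most $D$ pairs at each vertex, pairs within a side have multiplicity $r-1$, and pairs across have multiplicity $r$.*
2. *Each vertex $v$ has $(r-1)b(v)$ edges within its side and $rb(v)$ edges across, for some integer $b(v)$.*
3. *The numbers of edges within $U$, across, and within $V$ form an integer multiple of $\left(\binom r2,r^2,\binom r2\right)$.*

*Then $G$ decomposes into copies of $K_{2r}$, each having $r$ vertices on each side.*

The first condition gives Keevash's typicality hypothesis with error $O(1/k)$. The other two are his divisibility hypothesis.

PROOF OF PROPOSITION 1. Take $|U|=k$ and $|V|=k-1$, with all weights equal to 1. Let $G_0$ have multiplicity $r-1$ within each side and $r$ across, together with a simple $2(r-1)$-regular graph on $V$. It satisfies condition 2 with $b=k-1$ on $U$ and $b=k$ on $V$.

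Choose $e$ pairwise disjoint *short* records, each with $r-1$ indices on each side. They cover sets $U_0\subseteq U$ and $V_0\subseteq V$ of size $e(r-1)$. This size is even, because $e$ is even whenever $r$ is.

Delete from $G_0$ one edge for each pair of indices within a short record. Also delete a perfect matching on $U_0$, one on $V_0$, and one between $U_0$ and $V_0$. No multiplicity becomes negative, since $e>0$ implies $r\ge3$. Call the result $G$.

Each vertex of $U_0\cup V_0$ has lost $r-1$ edges within its side and $r$ across, so its value of $b$ has dropped by one. On either side the values of $b$ now sum to
$$k(k-1)-e(r-1)=r(m-e).$$
All three conditions hold, so $G$ decomposes into $m-e$ cliques, and each vertex $v$ lies in $b(v)$ of them.

These cliques and the short records form a list of $m$ records with the required degrees. The number of records containing two given indices is at most their multiplicity in $G_0$. This is $r-1$ within $U$ and at most $r$ elsewhere. □

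## 5. CONSTRUCTIONS FOR A PARTICULAR RANGE: LARGE OVERLAP

We now prove Proposition 2, in which $r$ may be any large constant or may be nearly as large as $k$. We build a fractional layout, round it, and remove the errors using records set aside beforehand. Correcting a near-design by signed integer combinations goes back to Wilson [10]. Reserving the corrections in advance is the absorbing method [9]. Doubling relations like those below were used in [4] to force prescribed denominators.

The constant $C$ is chosen last. We call a quantity *small* if its absolute value is at most $L^{c}$ for an absolute constant $c$ independent of $C$. A vector or matrix is small if its entries are. All constants in $O(\cdot)$ are absolute, and $L$ is sufficiently large.

Put $w=2r$. We will choose integer weights with $\alpha(U)=2k$ and $\beta(V)=2k'$. A record is *ordinary* if both its sides have weight $w$. Our list will consist of ordinary records and a small number of *special* records $(S_v,T_v)$, whose sides have weight $w+z_v$, where
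$$\sum_v z_v=-2e,\qquad \sum_v z_vS_v=0,\qquad \sum_v z_vT_v=0. \tag{2}$$
We will arrange that the *cross matrix* of the whole list satisfies
$$\sum ST^\top=rJ. \tag{3}$$

These equations force the degrees and the length of the list. Multiplying (3) by $\beta$ and using (2) gives $\sum S=k'\mathbf 1$. Similarly $\sum T=k\mathbf 1$. If the list has $m'$ records, taking weights gives $wm'-2e=2kk'$, so $m'=m$.

It therefore suffices to obtain (2) and (3) while keeping every pair of indices on the same side in at most $r-l-1$ records.

### Two tools

The first tool is the rounding argument of Beck and Fiala [2].

**LEMMA 1.** *Let $A$ be a nonnegative matrix with column sums at most $\Delta$. For every real vector $x\ge0$ there is an integer vector $x'\ge0$ with $\|A(x-x')\|_\infty\le\Delta$.*

PROOF. Call a row active if its entries at the nonintegral coordinates of $x$ sum to more than $\Delta$. While such coordinates remain, they outnumber the active rows. We can therefore move them, preserving the values of the active rows, until one becomes an integer. Repeat this step. Each coordinate stays in its original unit interval, so a row changes by at most $\Delta$ after it becomes inactive. □

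On every finite set there is a graph of absolutely bounded degree in which each set $X$ of at most half the vertices has at least $|X|$ boundary edges [3]. Orient such a graph arbitrarily and call it an *expander*.

**LEMMA 2.** *Let $\partial$ and $\partial'$ be the vertex–arc incidence matrices of two expanders, and let $b$ be a positive integer.*

(a) *An integer vector on the vertices, with sum zero and entries bounded by $b$ in absolute value, equals $\partial x$ for an integer vector $x$ bounded by $b$.*

(b) *An integer matrix on the two vertex sets, with zero row and column sums and entries bounded by $b$, equals $\partial F\partial'^\top$ for an integer matrix $F$ bounded by $2b$.*

PROOF. The demand across a cut is at most $b$ times the size of its smaller side. Part (a) follows from the integral max-flow min-cut theorem.

For (b), apply (a) to each of the $q$ columns to write the matrix as $\partial F_1$. Then $F_1\mathbf 1$ is an integer circulation bounded by $qb$. Since $\partial$ is totally unimodular, this is a sum of $q$ integer circulations bounded by $b$ [1]. Subtract one of them from each column of $F_1$. The product $\partial F_1$ is unchanged, and the rows of $F_1$ now sum to zero. Apply (a) to each row. □

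### The weights

Define $s$ by $2^s\le r/L^8<2^{s+1}$, so that $2\le s\le L-3$. Put
$$\omega_c=2^s+2^c\quad(0\le c<s),\qquad \omega_s=2^s .$$
Let $u_0,\dots,u_s$ be the unit vectors of $\mathbb R^{s+1}$, and put
$$\kappa_c=2u_c-u_{c+1}-u_s\quad(0\le c\le s-2),\qquad \kappa_{s-1}=2u_{s-1}-3u_s .$$
These vectors are orthogonal to $\omega$. If $\omega\cdot x=0$, then
$$x=\sum_{c<s}y_c\kappa_c,\qquad y_c=2^{-c-1}\sum_{j\le c}2^jx_j . \tag{4}$$
Here $|y_c|\le\|x\|_\infty$. If $x$ is integral, then so is $y_c$, as one sees by reducing $\omega\cdot x$ modulo $2^{c+1}$.

Suppose $x$ is real and $\omega\cdot x$ is an integer. Since $\omega_0-\omega_s=1$, some integer vector $x^0$ has $\omega\cdot x^0=\omega\cdot x$. Expand $x-x^0$ by (4), round each coefficient up or down, and add back $x^0$. We obtain an integer vector $x^*$ with
$$\omega\cdot x^*=\omega\cdot x,\qquad \|x^*-x\|_1\le5s .$$
We call $x^*$ a *rounding* of $x$. Rounding fixes integer vectors. It can also be done at random so that $\mathbb E x^*=x$.

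Put $\Omega=\sum_c\omega_c$ and $B=w/\Omega$, so that $2L^7\le B\le2L^8$. Let $\kappa_s$ be a rounding of $B\mathbf 1$. Then $\omega\cdot\kappa_s=w$. By (4), the vectors $\kappa_0,\dots,\kappa_s$ form a basis of the lattice
$$\Lambda=\{x\in\mathbb Z^{s+1}: w\text{ divides }\omega\cdot x\},$$
and small vectors have small coordinates in this basis.

We now construct the side $U$, using $W=2k$. The side $V$ is constructed in the same way with $W=2k'$. Let $h$ be a rounding of $(W/\Omega)\mathbf 1$. The side consists of *classes* $0,\dots,s$, where class $c$ has $h_c$ indices of weight $\omega_c$. Its total weight is $W$.

Put $p=w/W\le1-1/L$ and $\theta=ph$. Then $\omega\cdot\theta=w$ and $|\theta_c-B|\le5s$, so
$$L^7\le\theta_c\le3L^8,\qquad h_c-\theta_c\ge(1-p)\theta_c\ge2L^6-5. \tag{5}$$

Since $k/2\le k'\le k$, all class sizes on both sides are within a constant factor of $H=k/\Omega$. There are at most $4k/2^s\le k$ indices in all. A set of weight $w$ has at most $4L^8$ members. For a vector $X$ on one side, $\bar X$ denotes its vector of class sums. For a set $S$, we call $\bar S$ its *type*.

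### The special records

**LEMMA 3.** *There is a list of a small number of special records satisfying* (2).

PROOF. If $e=0$, take the empty list. Otherwise let $Y=2^t$ be the largest power of two not exceeding $\sqrt{re}/L^{10}$, and put $K=\lfloor re/Y^2\rfloor$. Then $K=\Theta(L^{20})$, $0\le t\le L$, and $Y\le r/L^{10}$.

*The numbers $z_v$.* Start with $K$ copies each of $2^j$ and $-2^j$, for $0\le j\le t$. Add negative terms totalling $-2e$, using $\lfloor2e/Y\rfloor$ copies of $-Y$ and at most one copy of each $-2^j$ with $j<t$. The sum of squares is now even and at most $\frac83KY^2+2eY\le4re$.

Write half the shortfall from $4re$ in base four, with an unrestricted digit in position $t$. Make up the shortfall by adding the corresponding pairs $\pm2^j$. This takes at most three pairs for each $j<t$ and at most $2K+2$ pairs for $j=t$. Now
$$\sum z_v=-2e,\qquad \sum z_v^2=4re,\qquad\text{and hence}\qquad \sum z_v(w+z_v)=0 .$$
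Let $a_j$ and $b_j$ count the terms $2^j$ and $-2^j$. Then $K\le a_j\le b_j\le4K$ and $b_j-a_j=O(\sqrt K)$. In particular, the number of terms is small.

*The sum of the sets at each level.* We treat the side $U$; the side $V$ is treated identically. Put
$$d_j=a_j(w+2^j)-b_j(w-2^j).$$
Then $d_j=O(r\sqrt K)$ and $\sum2^jd_j=0$. Hence
$$f_j=2^{-j-1}\sum_{i\le j}2^id_i=-2^{-j-1}\sum_{i>j}2^id_i$$
is an integer of size $O(r\sqrt K)$. Moreover $f_{-1}=f_t=0$ and $d_j=2f_j-f_{j-1}$.

Round $(f_j/2^s)u_s$ and place its coordinates on one index of each class. This gives $F_j\in\mathbb Z^U$ with
$$\alpha\cdot F_j=f_j,\qquad \|F_j\|_1=O(L^8\sqrt K)=O(K/L^2),\qquad F_{-1}=F_t=0 .$$
The vectors $D_j=2F_j-F_{j-1}$ satisfy $\alpha\cdot D_j=d_j$ and $\sum2^jD_j=0$.

Fix $j$, and split $D_j=D^+-D^-$ into positive and negative parts. Put
$$\lambda=\frac{a_j(w+2^j)-\alpha\cdot D^+}{W}.$$
Since $\alpha\cdot D^+=O(rK/L^{10})$, we have $a_jp/2\le\lambda\le a_jp(1+L^{-10})$.

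Let $Z\in\mathbb Z^U$ have class sums given by a rounding of $\lambda h$, spread as evenly as possible within each class. Its class sums are at least $KL^7/4$, and its entries lie in $[0,\lambda+2]$. The vectors
$$X=Z+D^+,\qquad X'=Z+D^-$$
have weights $a_j(w+2^j)$ and $b_j(w-2^j)$. Their entries lie between $0$ and $(1-1/(2L))a_j$.

*Splitting into sets.* We split $X$ into $q=a_j$ sets of equal weight. The same argument splits $X'$ into $q=b_j$ sets. For $0\le\nu\le q$, let $\sigma_\nu$ be a rounding of $(\nu/q)\bar X$. The differences $\tau^\nu=\sigma_\nu-\sigma_{\nu-1}$ have equal weight and sum to $\bar X$. Each is within $10s$ of $\bar X/q$. As $\bar X_c/q\ge L^7/16$,
$$0\le\tau^\nu_c\le\Big(1+\frac1{2L}\Big)\frac{\bar X_c}q .$$
For $i$ in class $c$ and $1\le\nu\le q$, the numbers $X_i\tau^\nu_c/\bar X_c$ therefore lie in $[0,1]$. They form an array with integer row sums $X_i$ and integer column sums $\tau^\nu_c$. By integrality of flows, some 0–1 array has the same sums. Its columns, taken over all classes, are the required sets.

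Assign the sets from $X$ to the terms $2^j$, and those from $X'$ to the terms $-2^j$. Then $\alpha(S_v)=w+z_v$ and $\sum z_vS_v=\sum2^jD_j=0$. □

### A random set of weight $w$

Put $\eta=L^{-17}$. The next lemma applies to either side; we state it for $U$.

**LEMMA 4.** *There is a random set $S\subseteq U$, always of weight $w$, such that*
$$\Pr(i\in S)=p,\qquad \Pr(i,i'\in S)\le(1-\eta)p^2\quad(i\ne i').$$
*Moreover, there are vectors $\varphi(S)\in\mathbb R^U$ such that*
$$\mathbb E\,[S\varphi(S)^\top]=I,\qquad \mathbf 1\cdot\varphi(S)=\frac1p,\qquad \|\varphi(S)\|_1\le\frac2{\eta p}.$$

PROOF. Choose an ordered pair $(a,b)$ of distinct classes uniformly, and put
$$\xi=L^3\,2^s\,(u_a/\omega_a-u_b/\omega_b).$$
Then $\omega\cdot\xi=0$, $\mathbb E\xi=0$, and $|\xi_c|\le L^3$. Also $\mathbb E\,\xi_c\xi_{c'}\le-L^4/2$ for $c\ne c'$.

Let $\tau$ be an unbiased random rounding of $\theta+\xi$. Given $\xi$, the rounding error has mean zero and coordinates bounded by $5L$. Thus $\mathbb E\tau=\theta$ and, using (5),
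$$\operatorname{Cov}(\tau_c,\tau_{c'})\le-\tfrac12L^4+25L^2\le-1,$$
$$\operatorname{Var}\tau_c\le L^6+25L^2\le(1-p)\theta_c-1 .$$
Also $0\le\tau_c\le h_c$ by (5). Let $S$ be a uniformly random set of type $\tau$.

Each index lies in $S$ with probability $p$. Two indices in different classes $c,c'$ lie in $S$ with probability at most $p^2-1/(h_ch_{c'})$. For two indices in class $c$ the probability is
$$\frac{\mathbb E\,\tau_c(\tau_c-1)}{h_c(h_c-1)}=p^2-\frac{(1-p)\theta_c-\operatorname{Var}\tau_c}{h_c(h_c-1)}\le p^2-\frac1{h_c^2}.$$
Since $h_c\le3L^8/p$, both probabilities are at most $(1-\eta)p^2$.

Now put $\Gamma=\mathbb E[SS^\top]-(1-\eta)p^2J$. This symmetric matrix has nonpositive entries off the diagonal, and $\Gamma\alpha=\eta pw\mathbf 1$. So $\Gamma\operatorname{diag}(\alpha)$ is strictly diagonally dominant with positive diagonal. The Neumann series shows that $\Gamma^{-1}$ exists and is entrywise nonnegative. Define
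$$\varphi(S)=\Gamma^{-1}\big(S-(1-\eta)p\mathbf 1\big).$$
Then $\mathbb E[\varphi(S)S^\top]=\Gamma^{-1}\Gamma=I$. Since $\mathbf 1^\top\Gamma^{-1}=\alpha^\top/(\eta pw)$, the vector $\varphi(S)$ is a difference of nonnegative vectors with sums $1/(\eta p)$ and $(1-\eta)/(\eta p)$. This gives the last two assertions. □

### Switches

Place an expander on every class. A *move* on $U$ is one of the following random pairs $(S,S')$.

1. For each arc $(i,i')$ in class $c$ there is an *arc move*. Choose $S_0$ uniformly among the sets of type $\kappa_s-u_c$ that avoid $i$ and $i'$. Put $S=S_0\cup\{i\}$ and $S'=S_0\cup\{i'\}$. Then $S-S'$ is the incidence vector of the arc.
2. For each $0\le c\le s$ there is a *class move*. If $c<s$, choose $S$ and $S'$ independently and uniformly, of types $\kappa_s+\kappa_c$ and $\kappa_s$. If $c=s$, choose $S$ uniformly of type $\kappa_s$ and put $S'=\emptyset$. In both cases $\bar S-\bar S'=\kappa_c$.

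All the nonzero types used here are within $O(L)$ of $\theta$, so the sets exist by (5). Moves $(T,T')$ on $V$ are defined in the same way.

A *kind* consists of one move on each side. A *switch* of that kind is a possible outcome $(S,S',T,T')$. In its positive position, the switch contributes the records $(S,T)$ and $(S',T')$. In its negative position, it contributes $(S,T')$ and $(S',T)$. A pair with an empty side is omitted, so all contributed records are ordinary. Flipping the switch changes the cross matrix by
$$\pm(S-S')(T-T')^\top . \tag{6}$$
A switch *covers* two indices if a record in either of its positions contains both.

**LEMMA 5.** *For every positive integer $M$ there is a collection containing at least $2M$ switches of each kind, in which every pair of indices is covered at most $ML^{O(1)}$ times.*

PROOF. First take one random switch of each kind, choosing its two sides independently. Each side has $O(sH)$ moves.

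A given index lies in $S\cup S'$ with probability $O(B/H)$, except in the $O(1)$ moves whose arc meets it. The sum of these probabilities over all moves on its side is $O(sB)$. Two indices on opposite sides are therefore covered $O(s^2B^2)$ times in expectation.

Two indices on the same side lie together in $S$, or together in $S'$, with probability $O(B^2/H^2)$. The exceptions are the $O(1)$ moves whose arc meets one of them, where the probability is $O(B/H)$. The sum over moves is $O(sB^2/H)$. Multiplying by the number of moves on the other side again gives $O(s^2B^2)$.

Form the 0–1 matrix with a column for each possible switch of each kind, a row for each kind, and a row for each pair of indices. Each column records the kind of its switch and the pairs covered. The column sums are at most a small integer $\Delta$. Give each kind total mass $2M+\Delta$, distributed according to its probability law, and apply Lemma 1. □

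### Assembling the layout

PROOF OF PROPOSITION 2. Let $M=\lceil L^{C_1}\rceil$, where the absolute constant $C_1$ is chosen below, before $C$. In this proof, bounds described as small or written $L^{O(1)}$ do not depend on $C_1$.

Start with the special records of Lemma 3 and the switches of Lemma 5. Put at least $M$ switches of each kind in each position. Whatever the positions, these records contain any pair of indices at most $ML^{O(1)}$ times. Let $R_0$ be their initial cross matrix.

*A fractional completion.* Apply Lemma 4 on both sides, writing $T,p',\psi$ for the objects on $V$. Give the ordinary record $(S,T)$ the mass
$$\mu(S,T)=\Pr(S)\Pr(T)\;\varphi(S)^\top(rJ-R_0)\,\psi(T).$$
By Lemma 4, $\sum\mu(S,T)\,ST^\top=rJ-R_0$, and
$$\left|\varphi(S)^\top(rJ-R_0)\psi(T)-\frac r{pp'}\right|\le\frac{4ML^{O(1)}}{\eta^2pp'}\le\frac\eta{10}\cdot\frac r{pp'}$$
when $C$ is large enough. In particular $\mu\ge0$.

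We have $1\le p'/p=k/k'\le1+L^{-18}$. So the total mass of records containing two given indices on the same side is at most
$$(1+\eta/10)(1-\eta)(1+L^{-18})\,r\le(1-\eta/2)\,r .$$

*Rounding.* Apply Lemma 1 to $\mu$. Use one row for each pair of indices, counting the records that contain it. Use further rows for the quantities $S_i\bar T_c$, $\bar S_cT_j$, and $\bar S_c\bar T_{c'}$. Since $|S|,|T|\le4L^8$, the column sums are small. Add the records to our list with the resulting integer multiplicities.

Whatever the positions of the switches, two indices on the same side now lie together in at most
$$(1-\eta/2)r+ML^{O(1)}\le r-r/L^{18}\le r-l-1$$
records, again when $C$ is large enough. It remains to achieve (3) by flipping switches.

Let $E$ be $rJ$ minus the current cross matrix. Let $\Pi$ and $\Pi'$ be the matrices that form class sums on $U$ and $V$, so that $\alpha=\Pi^\top\omega$ and $\beta=\Pi'^\top\omega$. By our choice of rows, the four matrices
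$$E,\qquad \Pi E,\qquad E\Pi'^\top,\qquad \Pi E\Pi'^\top$$
are small. We also have
$$E\beta\equiv0,\quad \alpha^\top E\equiv0\pmod w,\qquad \alpha^\top E\beta\equiv0\pmod{w^2}. \tag{7}$$
To check this, suppose there are $g$ special records, and put $R=rJ-\sum_vS_vT_v^\top$. By (2),
$$R\beta=w\Big(k'\mathbf 1-\sum S_v\Big),\qquad R^\top\alpha=w\Big(k\mathbf 1-\sum T_v\Big),\qquad \alpha^\top R\beta=w^2(m-g).$$
So $R$ satisfies (7), as does $ST^\top$ for every ordinary record. Thus (7) holds for $E$ in every position of the switches.

We now remove $E$ in four steps.

*Step 1.* Put $\bar E=\Pi E\Pi'^\top$, and let $P$ be the matrix with columns $\kappa_0,\dots,\kappa_s$. By (7), the columns of $\bar E$ lie in $\Lambda$, and $\bar E\omega\in w\Lambda$. Hence $P^{-1}\bar E$ is an integer matrix whose rows lie in $\Lambda$. It follows that
$$\bar E=\sum_{c,c'}y_{cc'}\,\kappa_c\kappa_{c'}^\top$$
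with small integers $y_{cc'}$. Flip $|y_{cc'}|$ switches of the kind given by class moves $c$ and $c'$, in the direction given by the sign of $y_{cc'}$. By (6), this makes $\Pi E\Pi'^\top=0$. The total number of flips is small, so the other three matrices stay small.

*Step 2.* By (7), the columns of $\Pi E$ lie in $\Lambda$. So $\Pi E=\sum_c\kappa_cy_c^\top$ with small vectors $y_c\in\mathbb Z^V$. By Step 1, each $y_c$ sums to zero on every class. Lemma 2(a) expresses $y_c$ as a combination of arcs with small integer coefficients. Flip the corresponding switches, whose kinds pair class move $c$ on $U$ with an arc move on $V$. This makes $\Pi E=0$.

Each of these flips changes only the two columns of $E$ at the ends of its arc, and changes each entry by at most one. The expanders have bounded degree, so $E$ stays small. The matrix $E\Pi'^\top$ is unchanged, because $T-T'$ has zero class sums.

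*Step 3.* Repeat Step 2 with the two sides exchanged. This makes $E\Pi'^\top=0$, while $\Pi E$ stays zero and $E$ stays small.

*Step 4.* Each block of $E$ formed by a class of $U$ and a class of $V$ now has zero row and column sums. By Lemma 2(b), it is a combination, with small integer coefficients, of the matrices (6) for pairs of arc moves. Flip the corresponding switches. Now $E=0$.

The four steps use different kinds of switches. The number of flips of any one kind is $L^{O(1)}$, with an exponent independent of $C_1$ and $C$. Choose $C_1$ so that $M$ exceeds this number, and then choose $C$ large enough for the inequalities above. The final list satisfies (2), (3), and the bounds on pairs within a side. It is therefore a layout with $m$ records. □

## 6. CONCLUSIONS

Against a user with no prior knowledge, overlap control alone protects every database with fewer than $1+k(k-1)/r$ entries. For large $k$ and $r\le k-k^{1-\delta}$, this guarantee cannot be extended by even one entry. At the first unprotected size, fewer than $2k$ queries already succeed.

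Several cases remain open. For $r>k-k^{1-\delta}$ our general result is only asymptotic, and we do not know whether the formula of Theorem 2(a) has any exceptions, there or for small $k$. With known entries, Theorem 2(b) requires $r$ large and $l\le r^{1-\varepsilon}$. Some restriction is necessary, since Theorem 1 is strict when $l\ge r$, and it would be useful to know the threshold in that range. Finally, one may ask how many more entries are needed before the user can recover the whole database.
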